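\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A short proof of the validity of partial stabilized weights using postponed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial stabilized weights for marginal structural models keep only the most recent factors of the usual stabilized weights. Seya, Taguri and Ishii proved that the two weights lead to the same treatment contrast when the earlier treatments are independent of each potential outcome. Their proof needs (i) density factorizations in weighted populations and (ii) a separate derivation of the contrast for each weight. We give a proof that needs neither. If the early covariates are listed at a later time point, the usual stabilized weights become the partial ones, and the independence assumption is exactly what preserves sequential exchangeability. The theorem then follows from the ordinary weighting identity, which we prove in a few lines. No assumption is added, and the argument shows that the two weights give the same joint distribution of treatment history and outcome.
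\end{abstract}

\section{Introduction}
\label{sec:intro}
A patient under long-term care may start and stop a drug many times, and each decision may depend on measurements that earlier doses have changed. Inverse probability (IP) weighting of marginal structural models (MSMs) \cite{Robins} adjusts for such confounding through stabilized weights (SW), which have one factor per time point. Because a long product can be unstable, Seya, Taguri and Ishii \cite{STI} introduced partial stabilized weights (PSW), which keep only the last $m$ factors. The theorem that justifies these weights \cite[Theorem 2]{STI} says that PSW and SW have the same limiting contrast, provided that the treatments at the omitted time points are independent of each potential outcome. We take this to be the main theorem of \cite{STI}. Its original proof, the only one we know of, has two sources of length.

The first is the use of pseudo-populations. For each weight, a joint density of covariates, treatments and a potential outcome is factorized, and an independence relation is obtained by integrating out the covariates.

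The second is that PSW are analyzed as a new kind of weight. Their limiting contrast is derived from the beginning, using potential outcomes in which only the later treatments are set, and is then matched term by term with that of SW.

We remove the first by using a single conditional expectation under the original distribution. This step is standard \cite{Robins,HR}. We remove the second by the observation that is the contribution of this article: \emph{PSW are the SW of the same study with its early covariates postponed}. What SW identify does not involve the covariates, so nothing has to be calculated for PSW.

Several earlier ideas are close to ours. Neugebauer et al.\ \cite{HRMSM} reduce history-restricted MSMs to ordinary MSMs by counting early covariates and early treatments as baseline variables, which changes the potential outcome under study. We also rearrange the data, but move only the covariates, so the potential outcomes stay the same. Covariates are re-indexed in \cite{TZ} as well, to handle different causal orderings within a time interval. That different covariate sequences can identify the same quantity is the premise of work on time-dependent adjustment sets \cite{RS,Adenyo}; in that language, we exhibit the adjustment set to which PSW belong. The omission of early importance weights has also been studied in off-policy evaluation \cite{GTB}.

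Section \ref{sec:setup} fixes notation, and Section \ref{sec:review} recalls the weights and the original proof. Section \ref{sec:prop} presents our argument and, for completeness, the result of \cite{STI} on selecting $m$. Section \ref{sec:conclusion} concludes. Assumptions and proofs are collected in the appendices.

\section{The data structure and estimand}
\label{sec:setup}
Each of $n$ independent subjects contributes a copy of
\[
O=(L(0),A(0),\ldots,L(K-1),A(K-1),Y),
\]
with covariates $L(k)$, treatments $A(k)\in\{0,1\}$ and a real outcome $Y$. The covariates may take values in any measurable spaces, and may be constant. A bar denotes a history, as in $\bar A(k)=(A(0),\ldots,A(k))$, with $\bar A(-1)$ empty and $\bar A=\bar A(K-1)$. The history preceding $A(k)$ is
\[
H_k\coloneqq(\bar L(k),\bar A(k-1)).
\]
For $\bar a\in\{0,1\}^K$, write $Y^{\bar a}$ for the potential outcome under $\bar a$. The estimand in \cite{STI} is $\theta^{(K)}=\E[Y^{(1,\ldots,1)}]-\E[Y^{(0,\ldots,0)}]$.

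Given $m\in\{1,\ldots,K\}$, we put $s\coloneqq K-m$ and, for $a\in\{0,1\}$,
\[
I_a\coloneqq I(A(s)=\cdots=A(K-1)=a).
\]
Assumptions carry the labels they have in \cite{STI}. Consistency \textbf{(A1)}, sequential exchangeability \textbf{(A2)} and positivity \textbf{(A3)} are written out in Appendix \ref{app:assumptions}.

\section{Review of IP-weights and the original proof}
\label{sec:review}

\subsection{IP-weights and their limiting contrasts}
Let $f[A(k)\mid\cdot\,]$ be the conditional probability mass function of $A(k)$, evaluated at the treatment received. As in the theory of \cite{STI}, these probabilities are taken as known. SW and PSW are
\[
W_{sw}\coloneqq\prod_{k=0}^{K-1}\frac{f[A(k)\mid\bar A(k-1)]}{f[A(k)\mid H_k]},
\qquad
W_{psw}\coloneqq\prod_{k=s}^{K-1}\frac{f[A(k)\mid\bar A(k-1)]}{f[A(k)\mid H_k]}.
\]
The restricted stabilized weights $W_{rsw}$, which play no part in the main theorem, differ from $W_{psw}$ in that their numerators condition only on $A(s),\ldots,A(k-1)$. For $w\in\{sw,psw,rsw\}$, define
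\begin{equation}
\label{eq:theta}
\theta_w^{(m)}\coloneqq\frac{\E[I_1W_wY]}{\E[I_1W_w]}-\frac{\E[I_0W_wY]}{\E[I_0W_w]},
\end{equation}
provided the expectations are finite. Replacing them with sample means gives the estimator $\hat\theta_w^{(m)}$, which converges to $\theta_w^{(m)}$ by the law of large numbers.

\subsection{The original proof}
The proof of $\theta_{psw}^{(m)}=\theta_{sw}^{(m)}$ in \cite[Appendix C.4]{STI} compares two formulas prepared in its Appendices B.1, B.2 and B.4. The first of these appendices constructs the pseudo-populations. The second factorizes the SW-weighted density of $(Y^{\bar a},\bar A,\bar L)$ and expands $\theta_{sw}^{(m)}$ as a mixture over early treatment histories. The third factorizes a PSW-weighted density involving the hybrid outcome $Y^{\bar A(s-1),a(s),\ldots,a(K-1)}$, deduces a conditional independence given $\bar A(s-1)$, transfers it to $Y^{\bar a}$, and expands $\theta_{psw}^{(m)}$ as another mixture. The two mixtures agree under the assumption
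\[
\textbf{(A7)}\qquad Y^{\bar a}\perp\bar A(s-1)\quad\text{for each }\bar a.
\]

\section{The proposed proof}
\label{sec:prop}
We state the ordinary weighting identity (Section \ref{sec:identity}) and obtain the main theorem by applying it to postponed covariates (Section \ref{sec:psw}). These two steps, proved in Appendices \ref{app:lemma} and \ref{app:theorem}, are the whole argument. Sections \ref{sec:test} and \ref{sec:remarks} are supplementary.

\subsection{The identity for stabilized weights}
\label{sec:identity}
Our only tool is the following classical fact \cite{Robins,HR}. Appendix \ref{app:lemma} proves it from the definitions.

\begin{lemma}
\label{lem:sw}
Assume (A1)--(A3). For every $\bar a$ and every measurable $g\geq0$,
\begin{equation}
\label{eq:sw}
\E[I(\bar A=\bar a)\,W_{sw}\,g(Y)]=\Prob[\bar A=\bar a]\;\E[g(Y^{\bar a})].
\end{equation}
\end{lemma}

No covariate appears on the right of (\ref{eq:sw}). The left side therefore has the same value for every covariate sequence that satisfies (A2) and (A3).

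\subsection{Partial stabilized weights through postponed covariates}
\label{sec:psw}
Suppose that the covariates measured before time $s$ are entered in the record only at time $s$:
\begin{equation}
\label{eq:postpone}
L^*(k)\coloneqq
\begin{cases}
0,&k<s,\\
\bar L(s),&k=s,\\
L(k),&k>s.
\end{cases}
\end{equation}
The SW computed from this record are the PSW of the original one, and (A7) makes Lemma \ref{lem:sw} applicable to it. This yields the main theorem; see Appendix \ref{app:theorem} for the proof.

\begin{theorem}
\label{thm:main}
Let $m\in\{1,\ldots,K\}$ and assume (A1)--(A3) and (A7). For every $\bar a$ and every measurable $g\geq0$,
\begin{equation}
\label{eq:main}
\E[I(\bar A=\bar a)\,W_{psw}\,g(Y)]=\E[I(\bar A=\bar a)\,W_{sw}\,g(Y)].
\end{equation}
In particular, if one of $\theta_{psw}^{(m)}$ and $\theta_{sw}^{(m)}$ is defined, then so is the other, and
\[
\theta_{psw}^{(m)}=\theta_{sw}^{(m)}.
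\]
\end{theorem}

The last equality is Theorem 2 of \cite{STI}, under the same hypotheses. It shows that $\hat\theta_{psw}^{(m)}$ is consistent for $\theta^{(K)}$ whenever $\theta_{sw}^{(m)}=\theta^{(K)}$.

\subsection{The closed testing procedure}
\label{sec:test}
The other proposal of \cite{STI} is a rule for choosing $m$. Put $\Delta_m=\theta_{sw}^{(m)}-\theta_{rsw}^{(m)}$ and $\hat\Delta_m=\hat\theta_{sw}^{(m)}-\hat\theta_{rsw}^{(m)}$. Both vanish at $m=K$, where the weights coincide and no test is made. Let $m^*=\min\{m:\Delta_m=0\}$. For $m<K$, let $\sigma_m^2$ be the variance of $\hat\Delta_m$, let $\hat\sigma_m^2>0$ estimate it, and put $D^{(m)}=\hat\Delta_m^2/\hat\sigma_m^2$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The selected value $\tilde m_\alpha$ is the first $m<K$ with $D^{(m)}\leq z^2$, or $K$ if there is none.

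The next statement is Theorem 1 of \cite{STI} with its regularity conditions written out. Since variances and noncentrality parameters depend on $n$, we express variance consistency as a ratio and the power approximation as a difference. The proof in Appendix \ref{app:test} uses the same normal approximation as \cite{STI}, and we claim no new idea for it.

\begin{proposition}
\label{prop:test}
For each $m<K$, assume that $\sigma_m\to0$, $(\hat\Delta_m-\Delta_m)/\sigma_m\xrightarrow{d}N(0,1)$ and $\hat\sigma_m/\sigma_m\xrightarrow{p}1$ as $n\to\infty$. Then:
\begin{itemize}
\item[(i)] $\Prob[\tilde m_\alpha>m^*]\to\alpha\,I(m^*<K)\leq\alpha$.
\item[(ii)] For $m<K$, $\Prob[D^{(m)}>z^2]-\{1-F_m(z^2)\}\to0$, where $F_m$ is the noncentral $\chi^2(1)$ distribution function with noncentrality $\Delta_m^2/\sigma_m^2$.
\end{itemize}
\end{proposition}

\subsection{Remarks}
\label{sec:remarks}
First, (\ref{eq:main}) says that SW and PSW give $(\bar A,Y)$ the same weighted distribution. For integrable potential outcomes, they therefore give the same population normal equations in any linear regression of $Y$ on functions of $\bar A$, correctly specified or not. This covers the main effect model used in the data analysis of \cite{STI}, as well as the saturated contrast (\ref{eq:theta}).

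Second, given (A2), assumption (A7) is equivalent to sequential exchangeability for $L^*$. One direction is shown in Appendix \ref{app:theorem}. Conversely, suppose that $Y^{\bar a}\perp A(k)\mid\bar A(k-1)$ for all $k<s$. Then no factor in the chain rule for the law of $\bar A(s-1)$ given $Y^{\bar a}$ depends on $Y^{\bar a}$, which is (A7).

Third, (A7) cannot simply be dropped. Take $K=2$ and $m=1$. Let $L(0)=U$ be uniform on $\{-1,1\}$, let $\Prob[A(0)=1\mid U]=(2+U)/4$, let $L(1)$ be constant, and let $A(1)$ be an independent fair coin. Put $Y^{\bar a}=a(0)a(1)U$ and $Y=Y^{\bar A}$. Then (A1)--(A3) hold and every $\E[Y^{\bar a}]$ is zero, so $\theta_{sw}^{(1)}=\theta^{(2)}=0$ by Lemma \ref{lem:sw}. However, $W_{psw}=W_{rsw}=1$, so
\[
\theta_{psw}^{(1)}=\theta_{rsw}^{(1)}=\E[A(0)U]=1/4.
\]
All MSM coefficients vanish here, so the example also shows that the formulas for $\theta_{rsw}^{(m)}$ in \cite[Lemma 2]{STI} need a further hypothesis. Neither Theorem \ref{thm:main} nor Proposition \ref{prop:test} relies on those formulas.

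\section{Concluding remarks}
\label{sec:conclusion}
We have proved the main theorem of \cite{STI} by recognizing PSW as ordinary SW for a different listing of the covariates. The only calculation is that a treatment indicator divided by its conditional probability has conditional mean one. The pseudo-populations, the covariate densities, the hybrid potential outcomes and the separate formula for $\theta_{psw}^{(m)}$ are no longer needed, and (A7) is explained as the usual exchangeability assumption for the new listing.

The longer calculation in \cite{STI} remains useful when (A7) fails, since it describes $\theta_{psw}^{(m)}$ in that case too. We have not revisited the variance decomposition or the graphical conditions for (A7) in \cite[Theorems 3 and 4]{STI}. Our observation suggests studying the efficiency of PSW as a comparison between time-dependent adjustment sets \cite{RS,Adenyo}.

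\begin{thebibliography}{9}
\bibitem{Robins} Robins JM. Marginal structural models versus structural nested models as tools for causal inference. In: Halloran ME, Berry D, editors. Statistical Models in Epidemiology, the Environment, and Clinical Trials. New York: Springer; 2000. p.~95--133.

\bibitem{STI} Seya N, Taguri M, Ishii T. Estimation of time-varying treatment effects using marginal structural models dependent on partial treatment history. arXiv:2412.08042; 2024. Numbering follows the version with Lemmas 1--2 and Theorems 1--4; in another version, Theorems 1 and 2 appear as Theorems 2 and 4.

\bibitem{HR} Hern\'an MA, Robins JM. Causal Inference: What If. Boca Raton: Chapman \& Hall/CRC; 2020.

\bibitem{HRMSM} Neugebauer R, van der Laan MJ, Joffe MM, Tager IB. Causal inference in longitudinal studies with history-restricted marginal structural models. Electron J Stat. 2007;1:119--154.

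\bibitem{TZ} Tankpinou Zoumenou H, Ferreira S, Assaad C, Hajage D, Carrat F, Beurton A, et al. Partitioning time in target trial emulation. arXiv:2609.34576; 2026.

\bibitem{RS} Rotnitzky A, Smucler E. Efficient adjustment sets for population average treatment effect estimation in non-parametric causal graphical models. arXiv:1912.00306; 2019.

\bibitem{Adenyo} Adenyo D, Schnitzer ME, Berger D, Guertin JR, Talbot D. Efficient adjustment sets for time-dependent treatment effect estimation in nonparametric causal graphical model. arXiv:2410.01000; 2024.

\bibitem{GTB} Guo ZD, Thomas PS, Brunskill E. Using options and covariance testing for long horizon off-policy policy evaluation. arXiv:1703.03453; 2017.

\bibitem{vdV} van der Vaart AW. Asymptotic Statistics. Cambridge: Cambridge University Press; 1998.
\end{thebibliography}

\appendix

\section{Identifiability assumptions}
\label{app:assumptions}
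The following are required for all $\bar a\in\{0,1\}^K$, $k\in\{0,\ldots,K-1\}$ and $a\in\{0,1\}$.
\begin{itemize}
\item[\textbf{(A1)}] Consistency: $Y=Y^{\bar a}$ on the event $\{\bar A=\bar a\}$.
\item[\textbf{(A2)}] Sequential exchangeability: $Y^{\bar a}\perp A(k)\mid H_k$.
\item[\textbf{(A3)}] Positivity: $\Prob[A(k)=a\mid H_k]>0$ almost surely.
\end{itemize}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sw}}
\label{app:lemma}
\begin{proof}
Using (A3), put $R_k=I(A(k)=a(k))/\Prob[A(k)=a(k)\mid H_k]$. On $\{\bar A=\bar a\}$, the numerators of $W_{sw}$ multiply to $\Prob[\bar A=\bar a]$, and $Y=Y^{\bar a}$ by (A1). The left side of (\ref{eq:sw}) is therefore
\[
\Prob[\bar A=\bar a]\;\E[g(Y^{\bar a})R_0\cdots R_{K-1}].
\]
By (A2), $\E[R_k\mid H_k,Y^{\bar a}]=1$, while $g(Y^{\bar a})R_0\cdots R_{k-1}$ is a nonnegative function of $(H_k,Y^{\bar a})$. Conditioning on $(H_k,Y^{\bar a})$ for $k=K-1,\ldots,0$ thus removes the factors $R_k$ one at a time and leaves $\E[g(Y^{\bar a})]$.
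\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:theorem}
\begin{proof}
With the covariates $L^*$ of (\ref{eq:postpone}), the history preceding $A(k)$ is, apart from constants, $\bar A(k-1)$ for $k<s$ and $H_k$ for $k\geq s$. So the first $s$ factors of the SW for $L^*$ equal one and the others are unchanged. That is, the SW for $L^*$ are $W_{psw}$.

Passing to $L^*$ does not alter (A1), nor (A2) and (A3) for $k\geq s$. For $k<s$, (A7) gives $Y^{\bar a}\perp(\bar A(k-1),A(k))$, hence $Y^{\bar a}\perp A(k)\mid\bar A(k-1)$, which is (A2) for $L^*$. Averaging (A3) over the covariates gives $\Prob[A(k)=a\mid\bar A(k-1)]>0$ for every $k$. This supplies (A3) for $L^*$, and shows that every $\bar a$ has positive probability.

Lemma \ref{lem:sw} thus applies to both $L^*$ and $L$, so both sides of (\ref{eq:main}) equal $\Prob[\bar A=\bar a]\,\E[g(Y^{\bar a})]$. Sum over the $\bar a$ whose last $m$ entries equal $a$. The choice $g=1$ shows that the denominators in (\ref{eq:theta}) are positive and agree for the two weights. The choices $g(y)=\max(\pm y,0)$ show that the numerators are finite together and agree.
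\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}
\label{app:test}
\begin{proof}
Fix $m<K$ and put $Z=(\hat\Delta_m-\Delta_m)/\sigma_m$, $\rho=\hat\sigma_m/\sigma_m$ and $\delta=\Delta_m/\sigma_m$. The event $\{D^{(m)}>z^2\}$ is the disjoint union of $\{Z-z\rho>-\delta\}$ and $\{Z+z\rho<-\delta\}$. By Slutsky's lemma, $Z\pm z\rho\xrightarrow{d}N(\pm z,1)$. Distribution functions that converge to a continuous distribution function do so uniformly \cite[Lemma 2.11]{vdV}. Hence, however $\delta$ varies with $n$,
\[
\Prob[D^{(m)}>z^2]=\Phi(\delta-z)+\Phi(-\delta-z)+o(1)=1-F_m(z^2)+o(1),
\]
which is (ii).

If $m^*=K$, the event $\{\tilde m_\alpha>m^*\}$ is empty. Otherwise it is the intersection of the events $\{D^{(m)}>z^2\}$ for $m\leq m^*$. By the display, their probabilities tend to one for $m<m^*$, where $|\delta|\to\infty$, and to $\alpha$ for $m=m^*$, where $\delta=0$. This proves (i).
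\end{proof}

\end{document}
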